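\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{parskip}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma A.1}

\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\av}{av}

\begin{document}

\title[Monotone surface projection]{Monotone Surface Projection using Row and Column Steps: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian process can be made to respect monotonicity by projecting its sample paths. Lin and Dunson's main theorem on this projection says that, for surfaces, it is the limit of adjusted row and column projections and does not increase uniform distances. We give a short proof, which also shows that a continuous projection exists. Convergence in $L^2$, the norm of the original argument, follows from one explicit error bound and requires neither bounded residuals nor subsequences. A separate argument gives convergence at every interior point of the square.
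\end{abstract}

\maketitle

\section{Introduction}

When a response is known to increase with each of two exposures, an estimate of the regression surface should do the same. Lin \& Dunson (2014) achieve this by replacing each Gaussian process sample path with the nearest monotone surface. Their method rests on a theorem, numbered 2.1 in the arXiv version, which identifies that surface as the limit of a sequence of univariate projections and bounds its sensitivity to the sample path. Lin et al.\ (2019) apply the same scheme to kernel and spline estimators. We give a new proof of this theorem.

For matrices the scheme is due to Dykstra \& Robertson (1982); see also Robertson et al.\ (1988). Lin \& Dunson (2014) carry the matrix argument over to $L^2$. They argue that the residual sequences are bounded and then pass to convergent subsequences, a step that boundedness alone does not justify in a function space.

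In optimization the scheme is known as a case of the algorithm of Dykstra (1983), whose norm convergence in Hilbert space was proved by Boyle \& Dykstra (1986). Bauschke \& Borwein (1994) study the case of two sets. The simplest earlier proof we know is that of Boyle and Dykstra as presented by Bauschke \& Combettes (2017, Ch.~30). It selects a subsequence by a lemma on square-summable sequences, takes and identifies a weak limit, upgrades to a strong limit, and returns to the whole sequence through a cumulative identity. Pinto (2023) avoids weak compactness by a longer quantitative argument. These results do not address continuity of the limit, the supremum norm or convergence at a given point.

Our proof is shorter for two reasons. (1) The step lengths are both square-summable and nonincreasing, so the estimate that Boyle and Dykstra obtain along a subsequence holds along the whole sequence. (2) A row projection followed by a column projection is already monotone in both variables. This puts a monotone surface within one step length of each iterate, and it also yields existence and the uniform bound from one fixed point argument. The ingredients are known separately. Square-summability and the bound on the residuals by summed step lengths come from Boyle \& Dykstra (1986). Monotonicity of the step lengths appears in Lin \& Dunson (2014); see also Bauschke \& Borwein (1994). Monotonizing one variable at a time is used by Chernozhukov et al.\ (2009), and the fixed point approximation is that of Browder (1967). Our contribution is their combination, together with the pointwise argument of \S3.

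\section{Monotone projections}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]^2$, and $\|\cdot\|_\infty$ for the supremum norm. Let $\mathcal M$ be the cone of continuous functions on $[0,1]^2$ that are nondecreasing in each variable. For a continuous surface $w$, such as a sample path, the projection is
\begin{equation}\label{eq-def}
P_w=\argmin_{F\in\mathcal M}\|w-F\|.
\end{equation}

Like Lin and Dunson, we start from the classical solution of the univariate problem. For $f\in C[0,1]$ let $\av(f;u,v)$ be the mean of $f$ over $[u,v]$, read as $f(u)$ when $u=v$. The nondecreasing function nearest to $f$ in $L^2[0,1]$ is
\begin{equation}\label{eq-minmax}
\pi f(x)=\inf_{v\ge x}\,\sup_{u\le x}\,\av(f;u,v),\qquad x\in[0,1].
\end{equation}
It is continuous, and it is the derivative of the greatest convex minorant of $x\mapsto\int_0^xf$ (Robertson et al., 1988; Rychlik, 2001; Groeneboom \& Jongbloed, 2010). In particular, the gap $\phi(x)=\int_0^x(f-\pi f)$ has these properties:
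\begin{itemize}
\item[(G1)] $\phi\ge0$ and $\phi(0)=\phi(1)=0$.
\item[(G2)] $\pi f$ is constant on every interval on which $\phi>0$.
\end{itemize}

For a surface $f(s,t)$, let $Af$ be the result of applying $\pi$ in $s$ for each fixed $t$, and $Bf$ the result of applying $\pi$ in $t$ for each fixed $s$. Let $\omega_f(h)$ be the largest change in $f$ between two points at distance at most $h$ on a common horizontal or vertical line. The first lemma collects what we need about $A$ and $B$. All proofs are in the Appendix.

\begin{lemma}\label{lem-basic}
Let $\Pi$ be $A$ or $B$, and let $f,g$ be continuous on $[0,1]^2$.
\begin{itemize}
\item[(a)] $\|\Pi f-\Pi g\|_\infty\le\|f-g\|_\infty$ and $\omega_{\Pi f}\le\omega_f$. In particular, $\Pi f$ is continuous.
\item[(b)] $ABf$ and $BAf$ belong to $\mathcal M$.
\item[(c)] $\langle f-\Pi f,\Pi g\rangle\le0$, with equality when $g=f$. Both $\Pi$ and $I-\Pi$ are nonexpansive for $\|\cdot\|$.
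\end{itemize}
\end{lemma}

In this notation the iteration of Lin and Dunson is as follows.

\begin{algo}\label{alg}
Set $T^{(0)}=0$. For $k=1,2,\ldots$, compute
\begin{align*}
\widehat w^{(k)}&=A(w+T^{(k-1)}), & S^{(k)}&=\widehat w^{(k)}-(w+T^{(k-1)}),\\
\widetilde w^{(k)}&=B(w+S^{(k)}), & T^{(k)}&=\widetilde w^{(k)}-(w+S^{(k)}).
\end{align*}
\end{algo}

\begin{theorem}[Lin \& Dunson]\label{th-main}
For every continuous $w$ on $[0,1]^2$, problem \eqref{eq-def} has a unique solution, and
\begin{equation}\label{eq-conv}
\|\widehat w^{(k)}-P_w\|\to0,\qquad\|\widetilde w^{(k)}-P_w\|\to0\qquad(k\to\infty).
\end{equation}
For all continuous $w_1$ and $w_2$,
\begin{equation}\label{eq-sup}
\|P_{w_1}-P_{w_2}\|_\infty\le\|w_1-w_2\|_\infty .
\end{equation}
\end{theorem}

The arXiv version of their paper prints $\|w_1-P_{w_2}\|_\infty$ on the right of \eqref{eq-sup}. That inequality follows by applying \eqref{eq-sup} to $w_1$ and $P_{w_2}$, since $P_{w_2}$ is its own projection.

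\begin{remark}
The limits refer to the iteration continued indefinitely. Lin and Dunson stop once an iterate is monotone in both variables, but this rule has to be dropped, because $\widetilde w^{(1)}=BAw$ always lies in $\mathcal M$ and need not equal $P_w$. For $w=(2s-1)(2t-1)$ it takes the value $-1/4$ at $(0,1)$ and $0$ at $(1,0)$, whereas $P_w$ is symmetric in $s$ and $t$ by uniqueness. Our proof supplies a valid stopping rule, since it shows that
\[
\|\widetilde w^{(k)}-P_w\|^2\le\big(\|w\|+\|S^{(k)}\|\big)\,\|\widetilde w^{(k)}-\widehat w^{(k)}\|
\]
and that the right-hand side tends to zero.
\end{remark}

\section{Pointwise convergence}

Lin and Dunson write their limits at a generic point $(s,t)$ without naming a mode of convergence, and their proof is set in $L^2$. Theorem \ref{th-main} is their result in that sense. Since posterior summaries are reported point by point, we also prove the following.

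\begin{theorem}\label{th-point}
For every continuous $w$, all $\widehat w^{(k)}$ and $\widetilde w^{(k)}$ are bounded in absolute value by $\|w\|_\infty$, and
\[
\lim_{k\to\infty}\widehat w^{(k)}(s,t)=\lim_{k\to\infty}\widetilde w^{(k)}(s,t)=P_w(s,t)\qquad\text{for every }(s,t)\in(0,1)^2 .
\]
\end{theorem}

\begin{remark}
These limits determine $P_w$ on the closed square by continuity, and \eqref{eq-sup} holds on the closed square. We neither prove nor disprove that the iterates themselves converge at points of the boundary. The earlier arguments discussed in \S1 do not settle this either.
\end{remark}

\appendix
\section*{Appendix 1}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lem-basic}]
For functions of one variable and a constant $c$, formula \eqref{eq-minmax} shows that
\begin{equation}\label{eq-order}
f\le g+c\quad\Longrightarrow\quad\pi f\le\pi g+c .
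\end{equation}
This gives the first inequality in (a). Applied to two parallel sections of one surface, it shows that $\Pi$ preserves both monotonicity and the bound $\omega_f$ in the variable that is held fixed.

In the other variable, take a section $f$, points $x<y$ and a level $c$ with $\pi f(x)<c<\pi f(y)$. Let $z\in(x,y)$ be the first point at which $\pi f=c$. By (G2), $\phi(z)=0$, so by (G1), $\phi'(z)=0$, that is, $f(z)=c$. Hence $\pi f(y)-\pi f(x)$ is at most the oscillation of $f$ on $[x,y]$. This completes (a) and (b).

For a continuous nondecreasing $m$, integration by parts gives $\int_0^1(f-\pi f)m=-\int_0^1\phi\,dm\le0$, with equality for $m=\pi f$ by (G2). Integrating over the fixed variable proves the first claim in (c). That claim shows that $\Pi f-\Pi g$ and $(I-\Pi)f-(I-\Pi)g$ have nonnegative inner product. Their sum is $f-g$, so each has norm at most $\|f-g\|$.
\end{proof}

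\begin{proof}[Proof of Theorem \ref{th-main}]
\emph{Existence and the uniform bound.} The set
\[
\mathcal K=\{f:\ \|f\|_\infty\le\|w\|_\infty,\ \omega_f\le\omega_w\}
\]
is convex, contains $w$, and is compact for $\|\cdot\|_\infty$ by the Arzel\`a--Ascoli theorem. For $0<\lambda<1$, Lemma \ref{lem-basic} shows that $f\mapsto BA\{\lambda w+(1-\lambda)f\}$ is a strict contraction of $\mathcal K$ into $\mathcal K\cap\mathcal M$. Let $F_\lambda$ be its fixed point. Every $G\in\mathcal M$ is fixed by $BA$, so $\|F_\lambda-G\|\le\|F_\lambda-G+\lambda(w-F_\lambda)\|$. Squaring gives
\[
2\langle w-F_\lambda,G-F_\lambda\rangle\le\lambda\|w-F_\lambda\|^2 .
\]
Thus any uniform limit point $P\in\mathcal M$ of $F_\lambda$, as $\lambda\to0$, satisfies
\begin{equation}\label{eq-vi}
\langle w-P,G-P\rangle\le0\qquad(G\in\mathcal M).
\end{equation}
Then $\|w-G\|^2\ge\|w-P\|^2+\|P-G\|^2$, so $P=P_w$ is the unique solution of \eqref{eq-def}, and $F_\lambda\to P_w$ uniformly by compactness. The fixed points belonging to $w_1$ and $w_2$ satisfy
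\[
\|F_{1,\lambda}-F_{2,\lambda}\|_\infty\le\lambda\|w_1-w_2\|_\infty+(1-\lambda)\|F_{1,\lambda}-F_{2,\lambda}\|_\infty .
\]
They are therefore within $\|w_1-w_2\|_\infty$ of each other, and letting $\lambda\to0$ proves \eqref{eq-sup}.

\emph{Convergence.} Merge the two sequences by putting $W_0=w$, $R_{-1}=R_0=0$ and
\[
(W_n,R_n,\Pi_n)=
\begin{cases}
(\widehat w^{(k)},-S^{(k)},A),&n=2k-1,\\
(\widetilde w^{(k)},-T^{(k)},B),&n=2k.
\end{cases}
\]
For $n\ge1$, Algorithm \ref{alg} reads $W_n=\Pi_n(w-R_{n-1})$ and $R_n=(I-\Pi_n)(w-R_{n-1})$. Hence
\begin{equation}\label{eq-id}
w-W_n=R_n+R_{n-1},\qquad W_{n-1}-W_n=R_n-R_{n-2}.
\end{equation}
Let $d_n=\|W_{n-1}-W_n\|=\|R_n-R_{n-2}\|$. Lemma \ref{lem-basic}(c) gives $\langle R_n,W_n\rangle=0\ge\langle R_{n-2},W_n\rangle$, so $\|W_{n-1}\|^2\ge\|W_n\|^2+d_n^2$ and $\sum d_n^2\le\|w\|^2$. Since $I-\Pi_{n+1}=I-\Pi_{n-1}$ is nonexpansive, we also have $d_{n+1}\le d_n$ for $n\ge2$. Therefore $nd_n^2\le2\sum_{j\ge n/2}d_j^2\to0$, and
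\begin{equation}\label{eq-rates}
d_n=o(n^{-1/2}),\qquad\|R_n\|\le d_1+\cdots+d_n=o(n^{1/2}).
\end{equation}

Let $n\ge2$. By \eqref{eq-id}, and because $\langle R_j,P\rangle\le0=\langle R_j,W_j\rangle$,
\[
\langle w-W_n,P-W_n\rangle\le\langle R_{n-1},W_{n-1}-W_n\rangle\le\|R_{n-1}\|\,d_n .
\]
By Lemma \ref{lem-basic}, the surface $M_n=\Pi_nW_{n-1}$ lies in $\mathcal M$ and within $d_n$ of $\Pi_nW_n=W_n$. So \eqref{eq-vi} with $G=M_n$ gives
\[
\langle w-P,W_n-P\rangle\le\langle w-P,W_n-M_n\rangle\le\|w-P\|\,d_n\le\|w\|\,d_n ,
\]
the last step holding because $0\in\mathcal M$. Adding the two displays yields
\[
\|W_n-P\|^2\le\big(\|w\|+\|R_{n-1}\|\big)\,d_n ,
\]
which tends to zero by \eqref{eq-rates}.
\end{proof}

The rest of the Appendix is needed only for Theorem \ref{th-point}. The next lemma describes the algorithm along a single row or column.

\begin{lemmaA}
Let $f_1,f_2,\ldots\in C[0,1]$. Put $\rho_0=0$, $g_k=\pi(f_k+\rho_{k-1})$ and $\rho_k=f_k+\rho_{k-1}-g_k$. Then $\|g_k\|_\infty\le\|f_k\|_\infty$. If the $f_k$ are uniformly bounded and converge almost everywhere to a continuous nondecreasing function $p$, then $g_k(x)\to p(x)$ for every $x\in(0,1)$.
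\end{lemmaA}

\begin{proof}
The reflection $f(x)\mapsto-f(1-x)$ commutes with $\pi$, so it suffices to bound $g_k$ from above. Let $\phi_k(x)=\int_0^x\rho_k$. If $\phi_{k-1}(z)=0$ and $z>0$, then $\av(\rho_{k-1};u,z)\le0$ for all $u\le z$ by (G1). Taking $v=z$ in \eqref{eq-minmax} gives
\begin{equation}\label{eq-zero}
g_k(x)\le\sup_{u\le x}\av(f_k;u,z)\qquad(x\le z).
\end{equation}
The choice $z=1$ proves the first assertion. For the second we need more zeros.

\emph{Claim: if $p(b)<p(c)$, then $\phi_k$ has a zero in $[b,c]$ for all large $k$.}

Let $e_N=\sup_{k>N}|f_k-p|$, and let $e_N^*(x)$ be the supremum of the means of $e_N$ over nondegenerate subintervals of $[0,1]$ containing $x$. The Hardy--Littlewood inequality (Stein, 1970, Ch.~I) says that $\{e_N^*>\epsilon\}$ has measure at most $C\epsilon^{-1}\int e_N$ for an absolute constant $C$. Since $\int e_N\to0$ and $e_N^*$ decreases with $N$, we have $e_N^*\to0$ almost everywhere. After shrinking $[b,c]$ slightly, we may assume that this holds at $b$ and at $c$.

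The function $x\mapsto\av(p;x,c)-\av(p;b,x)$ is continuous and positive on $[b,c]$. Let $3\gamma>0$ be its minimum, and fix $N$ with $e_N^*(b),e_N^*(c)\le\gamma$. As $p$ is nondecreasing,
\begin{equation}\label{eq-sep}
\av(f_k;x,v)-\av(f_k;u,x)\ge\gamma\qquad(k>N,\ u<b\le x\le c<v).
\end{equation}
Suppose that $k>N$ and $\phi_k>0$ on $[b,c]$. Let $(u,v)$ be the component of $\{\phi_k>0\}$ containing $[b,c]$, and put $D=\phi_{k-1}-\phi_k$. Then $D(u),D(v)\ge0$ and $f_k=g_k-D'$, where $g_k$ is constant on $(u,v)$ by (G2). For $x\in[b,c]$, inequality \eqref{eq-sep} becomes
\[
\gamma\le\frac{D(x)-D(v)}{v-x}+\frac{D(x)-D(u)}{x-u}\le\frac{(v-u)\,D(x)}{(v-x)(x-u)} .
\]
Hence $\phi_{k-1}(x)\ge\phi_k(x)+\gamma(c-x)(x-b)$ on $[b,c]$. In particular $\phi_{k-1}>0$ there, and the step can be repeated down to index $N$. At the midpoint of $[b,c]$ this gives $\phi_N\ge(k-N)\gamma(c-b)^2/4$, which is impossible for large $k$. The claim follows.

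Now fix $x\in(0,1)$ and $\epsilon>0$. If $p(1)\le p(x)+\epsilon$, take $b=c=1$. Otherwise choose $x<b<c$ with $p(b)<p(c)\le p(x)+\epsilon$. In both cases $\phi_{k-1}$ has a zero in $[b,c]$ for all large $k$, and \eqref{eq-zero} gives
\[
g_k(x)\le p(x)+\epsilon+\frac1{b-x}\int_0^1|f_k-p| .
\]
Thus $\limsup g_k(x)\le p(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-point}]
We keep the notation of the proof of Theorem \ref{th-main}. By \eqref{eq-id}, $W_n=\Pi_n(W_{n-1}+R_{n-2})$ with residual $R_n$. So Lemma A.1 applies on each horizontal line with $(f_k,g_k)=(W_{2k-2},W_{2k-1})$, and on each vertical line with $(f_k,g_k)=(W_{2k-1},W_{2k})$. Its first assertion gives $\|W_n\|_\infty\le\|w\|_\infty$.

At an interior point, the monotone surface $M_n$ lies between its means over small squares to the lower left and to the upper right. Since $\|M_n-P\|\to0$ and $P$ is continuous, $M_n\to P$ on $(0,1)^2$. Moreover $\sum\|W_n-M_n\|^2\le\sum d_n^2<\infty$, so $W_n\to P$ almost everywhere.

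For almost every $s$, the nondecreasing functions $W_{2k}(s,\cdot)$ therefore converge almost everywhere to the continuous function $P(s,\cdot)$, and hence at every $t\in(0,1)$. Lemma A.1 on each interior horizontal line now gives $W_{2k-1}\to P$ throughout $(0,1)^2$. Applying it on each interior vertical line then gives the same for $W_{2k}$.
\end{proof}

\end{document}
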